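# Underestimating the Rank Delays the Onset of Replica Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a statistician who fits a single Rademacher spike to a noisy matrix containing $M$ spikes drawn from another prior with the same mean and variance. We show that the error on the rank removes the replica symmetry breaking caused by the error on the prior: for every prior with bounded density and finite fourth moment, the model is replica symmetric at all signal-to-noise ratios once $M$ exceeds a constant. For spike-and-slab priors with mass $\theta$ at zero, replica symmetry breaks at the signal-to-noise ratio $(\pi/8+o(1))\,\theta^{-2M}$, for every slab density that is bounded and bounded below near the origin.

**Keywords:** spin glasses; mismatched inference; Hopfield model; replica symmetry breaking; Almeida–Thouless line

## 1. Introduction

Parisi's theory [1], made rigorous by Guerra and Talagrand [2,3], describes a mean-field spin glass through a probability measure on $[0,1]$. The system is replica symmetric (RS) when this measure is a Dirac mass, and shows replica symmetry breaking (RSB) otherwise. Bayes-optimal low-rank estimation is replica symmetric because of the Nishimori identities [4,5]. A statistician who uses a wrong model loses these identities, and the pressure is then given by formulas of Parisi type [6–9].

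In this work, we consider the model of Camilli, Contucci and Mingione [7], the sum of a Sherrington–Kirkpatrick (SK) Hamiltonian and a Hopfield Hamiltonian with $M$ patterns. It describes a statistician who makes two errors, one on the prior of the signal and one on its rank. The formula of [7] allows RSB, but does not say where RSB occurs. We ask how the two errors interact: does a worse guess of the rank bring the onset of RSB forward?

We find that it has the opposite effect. With Laplace signals, for instance, there is RSB at all large signal-to-noise ratios if the rank is guessed correctly, and at none if the rank is sufficiently underestimated. Theorem 3 gives a rank that suffices for RS under a general prior, and this rank is of optimal order. Theorem 4 locates the onset of RSB for sparse priors, with its exact constant.

The proofs never identify the optimal Mattis magnetizations. We use only their stationarity and stability, which force the susceptibility below the Almeida–Thouless threshold when there are many patterns. Section 2 collects criteria for RS in a random field, and Section 3 describes the inference problem and earlier work. Section 4 states and proves the results. Section 5 lists some open questions.

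## 2. The SK Model in a Random Field

Consider the SK model at inverse temperature $\sqrt\mu$, with i.i.d. external fields distributed as $h$, where $\mathbb Eh^2<\infty$. For a probability measure $\chi$ on $[0,1]$, let $\Phi_\chi$ solve

$$\partial_t\Phi_\chi=-\frac\mu2\Big(\partial_y^2\Phi_\chi+\chi([0,t])(\partial_y\Phi_\chi)^2\Big),\qquad \Phi_\chi(1,y)=\log\cosh y .$$

This function is even in $y$ and satisfies $0\le\partial_y^2\Phi_\chi\le1$ [10]. The limiting pressure is

$$\mathcal P(\mu,h)=\min_\chi\Big\{\log2+\mathbb E\Phi_\chi(0,h)-\frac\mu2\int_0^1t\,\chi([0,t])\,dt\Big\}.\tag{1}$$

Throughout, $z,z'$ are standard Gaussians independent of everything else. At $\chi=\delta_q$, the functional in (1) equals

$$F(q;h)=\mathbb E\log2\cosh Y+\frac\mu4(1-q)^2,\qquad Y=h+\sqrt{\mu q}\,z .\tag{2}$$

For $\tau\ge0$, define the law of $X_\tau$ and the number $\alpha(\tau)$ by

$$\mathbb Eg(X_\tau)=e^{-\tau/2}\,\mathbb E\Big[g(Y+\sqrt\tau z')\frac{\cosh(Y+\sqrt\tau z')}{\cosh Y}\Big],\qquad\alpha(\tau)=\mu\,\mathbb E\operatorname{sech}^4X_\tau .\tag{3}$$

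**Theorem 1** (Optimality conditions; [10], [11, Theorem 2], [12, Lemma 2]). *The functional in (1) is strictly convex. Its derivative at $\delta_q$ along the segment towards $\chi$ is*

$$\frac\mu2\int_0^1\big(\chi([0,t])-\mathbb 1_{t\ge q}\big)\big(\Gamma(t)-t\big)\,dt .\tag{4}$$

*Here $\Gamma$ is nondecreasing and $C^1$, with $\Gamma'\le\alpha(0)$ on $[0,q]$. For $t\ge q$ and $\tau=\mu(t-q)$, one has $\Gamma(t)=\mathbb E\tanh^2X_\tau$ and $\Gamma'(t)=\alpha(\tau)$.*

These statements hold for each fixed value of $h$, and we have averaged them over $h$. The unique minimizer in (1) is called the *Parisi measure*.

At the optimal $q$, the Almeida–Thouless condition $\alpha(0)\le1$ [13] is necessary for RS [14]. It is sufficient for centered Gaussian fields [12] and for constant fields [15]. Our field will have a law that is only known implicitly, so we need criteria that hold uniformly in $h$. We start with the Latała–Guerra lemma [16, Proposition A.14.1], recalling its proof because we need a strict inequality.

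**Lemma 1.** *Let $\mu>1$. Then $F(\cdot\,;h)$ has a unique minimizer $q$ on $[0,1]$. It satisfies $0<q=\mathbb E\tanh^2Y<1$ and $\partial_q^2F>0$. If $\mu\ge6$, then $q>1/2$ and $1-q\le2/\sqrt{\pi\mu}$.*

**Proof.** We have $\partial_qF=\frac\mu2q(1-\Psi(q))$, where $\Psi(q)=q^{-1}\mathbb E\tanh^2Y$. Moreover,

$$q^2\Psi'(q)=\mathbb E\big[\tanh Y\,(Y\operatorname{sech}^2Y-\tanh Y)\big]-\mathbb E\big[h\tanh Y\operatorname{sech}^2Y\big]<0 .$$

Indeed, the first integrand is negative for $Y\ne0$, and the $z$-average of $\tanh Y\operatorname{sech}^2Y$ has the sign of $h$. Since $\Psi(0+)\ge\mu>1>\Psi(1)$, the first claims follow. The last two follow from $\mathbb E\operatorname{sech}^2Y\le2/\sqrt{2\pi\mu q}$, which gives $\Psi(1/2)>1$ for $\mu\ge6$. $\square$

From now on, $q$ denotes this minimizer, and

$$\Delta=\mu(1-q)=\mu\,\mathbb E\operatorname{sech}^2Y .$$

**Lemma 2.** *For $\mu\le1$, the Parisi measure is a Dirac mass. For $\mu>1$, the following hold.*

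*(a) It is a Dirac mass if $\alpha\le1$ on $[0,\Delta]$, and it is not if $\alpha(0)>1$.*

*(b) On $[0,\Delta]$, one has $\alpha(\tau)\le\Delta-\mu\,\mathbb E[\operatorname{sech}^2X_\tau\tanh^2X_\tau]$. In particular, it is a Dirac mass if $\Delta\le1$.*

*(c) For each $\varepsilon>0$ there is $\mu_\varepsilon$, independent of the law of $h$, such that for $\mu\ge\mu_\varepsilon$ it is a Dirac mass if $\Delta\le\frac32-\varepsilon$, and it is not if $\Delta\ge\frac32+\varepsilon$.*

For constant fields, the condition $\Delta\le1$ is that of Brennecke and Yau [17], and low-temperature estimates of the kind behind (c) appear in Jagannath and Tobasco [18].

**Proof.** For every $\mu$, a minimizer $q$ of $F$ satisfies $\Gamma(q)=q$. If $\Gamma'\le1$, then (4) is nonnegative for all $\chi$, so $\delta_q$ is optimal. This covers $\mu\le1$ and the first half of (a). If $\alpha(0)>1$, then (4) is negative for $\chi=\delta_{q'}$ with $q'$ slightly above $q$. Since $\delta_q$ is the best Dirac mass, (a) follows.

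For (b), use $\operatorname{sech}^4=\operatorname{sech}^2-\operatorname{sech}^2\tanh^2$ and $\mathbb E\operatorname{sech}^2X_\tau=1-\Gamma(t)\le1-q$.

For (c), let $\mu\ge6$, $s=\mu q\ge\mu/2$ and $\eta=s^{-1/4}\le4/5$. Let $\gamma_s$ be the $\mathcal N(0,s)$ density. For $|y|\le s^{3/4}$, we have $|\gamma_s'(y)|\le\eta\gamma_s(y)$. For $u=|y|/\sqrt s>1/\eta$, we have

$$|\gamma_s'(y)|=\frac{ue^{-u^2/2}}{s\sqrt{2\pi}}\le\eta\,\frac{u^2e^{-u^2/2}}{s\sqrt{2\pi}}\le\frac\eta\mu .$$

Let $\rho(y)=\mathbb E\gamma_s(y-h)$ be the density of $Y$. The two bounds show that $\log(1+\mu\rho)$ is $\eta$-Lipschitz. Hence, whenever $|g|\le\operatorname{sech}$,

$$\Big|\mu\,\mathbb Eg(Y)-\mu\rho(0)\int g\Big|\le(1+\mu\rho(0))\int(e^{\eta|y|}-1)\operatorname{sech}y\,dy\le C\eta\,(1+\mu\rho(0)).\tag{5}$$

Taking $g=\operatorname{sech}^2$ gives $\mu\rho(0)=\Delta/2+O(\eta(1+\Delta))$ for large $\mu$.

Next, $\alpha(\tau)=\mu\,\mathbb Eg_\tau(Y)$ with $g_\tau(y)=e^{-\tau/2}\operatorname{sech}y\;\mathbb E\operatorname{sech}^3(y+\sqrt\tau z')$. Hölder's inequality gives $\int g_\tau\le\int\operatorname{sech}^4=4/3$, with equality at $\tau=0$. By (5),

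$$\tfrac23\Delta-C\eta(1+\Delta)\le\alpha(0)\le\sup_\tau\alpha(\tau)\le\tfrac23\Delta+C\eta(1+\Delta),$$

with $C$ absolute. We conclude by (a). $\square$

## 3. Inference with a Wrong Prior and a Wrong Rank

### 3.1. The Mismatched Posterior

Let $\xi\sim P_\xi$ satisfy, for some $b\ge3$,

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb E\xi^4\le b .\tag{6}$$

We assume (6) throughout. The signals are the $M$ vectors $\sqrt a\,\boldsymbol\xi^{(k)}\in\mathbb R^N$, where $a>0$ and the entries $\xi_i^{(k)}$ are i.i.d. with law $P_\xi$. At signal-to-noise ratio $\mu$, one observes

$$y_{ij}=a\sqrt{\frac\mu{2N}}\sum_{k\le M}\xi_i^{(k)}\xi_j^{(k)}+z_{ij},\qquad z_{ij}\overset{\rm iid}\sim\mathcal N(0,1).$$

A statistician who believes in one Rademacher spike uses the Gibbs measure on $\{-1,1\}^N$ with Hamiltonian

$$H_N(\sigma)=-\sum_{i,j\le N}\Big(\sqrt{\frac\mu{2N}}\,z_{ij}+\frac\nu{2N}\sum_{k\le M}\xi_i^{(k)}\xi_j^{(k)}\Big)\sigma_i\sigma_j,\qquad\nu=a\mu .\tag{7}$$

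The main case is $a=1$, in which the statistician has the correct mean and variance.

### 3.2. Known Results on Replica Symmetry

The closest earlier result is the phase diagram of [6], for $M=1$ and Gaussian $P_\xi$. There, Gaussian integration by parts gives $\nu(1-q)=1$ in the magnetized RS phase, and the Almeida–Thouless condition is exact by [12]. As a consequence, RSB occurs in that example only for $a<1$. The works [7–9] prove variational formulas in more general settings. Rank mismatch with rotationally invariant priors is studied in [19] by random matrix methods. To our knowledge, the RS region of (7) has not been studied as a function of the rank.

Two ideas from neural networks are relevant. The stability matrix of mixture states, whose eigenvalue along an unused pattern is $1-\nu(1-q)$, goes back to Amit, Gutfreund and Sompolinsky [20]. The fact that the zero entries of sparse patterns leave spins free to retrieve further patterns is the basis of the multitasking networks of [21].

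## 4. The Onset of Replica Symmetry Breaking

Let $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$ consist of independent copies of $\xi$. For $x\in\mathbb R^M$, set $S=x\cdot\boldsymbol\xi$ and

$$\varphi(x)=-\frac{\nu|x|^2}2+\mathcal P(\mu,\nu S),\qquad\varphi_{RS}(x)=-\frac{\nu|x|^2}2+\min_qF(q;\nu S).$$

Then $\varphi\le\varphi_{RS}$, and both functions are continuous and tend to $-\infty$ at infinity. The function $x\mapsto\mathcal P(\mu,\nu S)$ is convex, being a limit of convex finite-volume pressures.

**Theorem 2** (Variational solution [7, Theorem 2]). *For fixed $M$ and $\mu,\nu>0$,*

$$p(\mu,\nu):=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{-H_N(\sigma)}=\max_{x\in\mathbb R^M}\varphi(x).$$

**Definition 1.** *The model is RS if the Parisi measure for the field $\nu S$ is a Dirac mass at every maximizer of $\varphi$. It is RSB if this happens at no maximizer.*

As in the Hopfield model, RS in this sense is compatible with several maximizers, for example those related by permutations of the patterns.

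Let $K$ be the essential supremum of the density of $P_\xi$, with $K=\infty$ if there is no density. Our two main results are the following.

**Theorem 3** (Rank restores replica symmetry). *There is a constant $C(b)$ such that, if $\nu\ge\mu>0$ and*

$$M\ge C(b)\log\big(2+\min(\mu,K)\big),\tag{8}$$

*then the model is RS and*

$$p(\mu,\nu)=\max_{x\in\mathbb R^M}\min_{q\in[0,1]}\Big\{-\frac{\nu|x|^2}2+\frac\mu4(1-q)^2+\mathbb E\log2\cosh\big(\nu\,x\cdot\boldsymbol\xi+\sqrt{\mu q}\,z\big)\Big\}.\tag{9}$$

**Theorem 4** (Onset for sparse signals). *Let $P_\xi=\theta\delta_0+(1-\theta)f(t)\,dt$ with $0<\theta<1$, where the density $f$ is bounded, and bounded below by a positive constant near the origin. Fix $a\ge1$, let $\nu=a\mu$, and set*

$$\mu_c(M)=\frac\pi8\Big(3-\frac2a\Big)^2\theta^{-2M}.\tag{10}$$

*For every $\varepsilon\in(0,1)$ and all sufficiently large $M$, the model is RS for all $\mu\le(1-\varepsilon)\mu_c(M)$ and RSB for all $\mu\ge(1+\varepsilon)\mu_c(M)$.*

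Theorem 4 covers Gaussian, Laplace and uniform slabs, and does not require $f$ to be symmetric. Section 4.4 shows that neither $\nu\ge\mu$ nor the order of (8) can be improved.

### 4.1. Stationarity and Stability

Let $\mu>1$. Given $x$, let $q=q(x)$ be as in Lemma 1 with $h=\nu S$, and define

$$T(t)=\mathbb E\tanh(\nu t+\sqrt{\mu q}\,z),\qquad w=T',\qquad\kappa=\mathbb Ew(S)=\nu(1-q)=\frac\nu\mu\,\Delta .$$

We call $\kappa$ the susceptibility. The function $w$ is even, positive and nonincreasing on $[0,\infty)$, because it is a convolution of even log-concave functions. Also $w\le\nu$ and $\int w=2$.

We use two standard tools.

- The *zero-bias transform* [22] is the variable $\xi^*$, taken independent of the rest, with density $f^*(t)=\mathbb E[\xi\mathbb 1_{\xi>t}]$. It satisfies $\mathbb E\xi g(\xi)=\mathbb Eg'(\xi^*)$ and $\mathbb E(\xi^*)^2=\mathbb E\xi^4/3$. Its density is bounded and continuous at $0$, with $f^*(0)=\mathbb E|\xi|/2>0$.
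- The *density bound* [23, Theorem 1.2]: if independent variables have densities at most $K$, their linear combination with coefficient vector $u\neq0$ has density at most $\sqrt2K/|u|$.

**Lemma 3.** *Let $\mu>1$.*

*(a) Let $x$ be a maximizer of $\varphi_{RS}$, or a maximizer of $\varphi$ whose Parisi measure is a Dirac mass. Then $|x|^2\le q$ and*

$$\mathbb Ew\big(S-x_k\xi_k+x_k\xi^*\big)=1\qquad\text{whenever }x_k\ne0 .\tag{11}$$

*(b) Let $x$ maximize $\varphi_{RS}$. For every $k\ne l$ there is a unit vector $u$ supported on $\{k,l\}$ such that*

$$\mathbb E\big[(u\cdot\boldsymbol\xi)^2w(S)\big]\le1 .\tag{12}$$

*If some coordinate of $x$ vanishes, then $\kappa\le1$.*

*(c) If the Parisi measure is a Dirac mass at one maximizer of $\varphi_{RS}$, then the model is RS and (9) holds.*

**Proof.** By Lemma 1 and the implicit function theorem, $\varphi_{RS}$ is $C^2$. With $v=\nabla_x\partial_qF$,

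$$\nabla\varphi_{RS}=\nu\big(\mathbb E[\boldsymbol\xi\,T(S)]-x\big),\qquad\nabla^2\varphi_{RS}=\nu\big(\mathbb E[\boldsymbol\xi\boldsymbol\xi^{T}w(S)]-I\big)-\frac{vv^T}{\partial_q^2F}.$$

(a) We first show that $\nabla\varphi_{RS}(x)=0$, which needs proof only in the second case. Let $g$ be a subgradient at $x$ of $y\mapsto\mathcal P(\mu,\nu\,y\cdot\boldsymbol\xi)$. The smooth function

$$y\mapsto\mathcal P(\mu,\nu S)+g\cdot(y-x)-\frac{\nu|y|^2}2$$

lies below $\varphi$. It therefore lies below both the constant $\varphi(x)$ and $\varphi_{RS}$, and it touches both at $x$. Its gradient at $x$ thus equals both $0$ and $\nabla\varphi_{RS}(x)$.

Hence $x_k=\mathbb E[\xi_kT(S)]=\mathbb E[\xi_k\tanh Y]$. Bessel's inequality gives $|x|^2\le q$, and the zero-bias identity gives (11).

(b) Choose $u$ orthogonal to $v$ and use $\nabla^2\varphi_{RS}(x)\le0$. If $x_k=0$, then $\xi_k$ is independent of $Y$. In that case $v_k=0$, and $u=e_k$ gives $\kappa\le1$.

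(c) The assumption gives $\max\varphi=\max\varphi_{RS}$, which is (9). It follows that $\varphi=\varphi_{RS}$ at every maximizer of $\varphi$. Uniqueness of the Parisi measure concludes the proof. $\square$

### 4.2. General Priors

**Proof of Theorem 3.** By Lemma 2, we may assume $\mu>1$. Take a maximizer $x$ of $\varphi_{RS}$, ordered so that $|x_1|\ge\dots\ge|x_M|$. By Lemma 3(c), it suffices to show that its Parisi measure is a Dirac mass. By Lemma 2(b), we may assume $\Delta>1$, so that $\kappa>1$.

Let $Q$ be the probability measure with density $w(S)/\kappa$ with respect to $P_\xi^{\otimes M}$. Then (12) reads $\kappa\,\mathbb E_Q(u\cdot\boldsymbol\xi)^2\le1$. We will find two patterns whose joint law is almost unchanged under $Q$.

*Step 1: a bound on the tilt.* Let $B=\{k:k>\lceil M/2\rceil\}$. We claim that the marginal of $Q$ on $B$ has density at most

$$D=\min(\mu,\;64b^2+16bK).$$

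The bound $\mu$ follows from $w/\kappa\le\nu/\kappa=\mu/\Delta$. It remains to treat $\mu\ge64b^2$ and $K<\infty$.

Hölder's inequality gives $(\mathbb E|\xi|)^2\ge1/b$. Using $\log2\cosh y\ge|y|$ for the lower bound and $q=1$ for the upper bound, we get

$$\frac\nu{2b}\le\varphi_{RS}\big(\mathbb E|\xi|\,e_1\big)\le\varphi_{RS}(x)\le\log2+\nu|x|+\sqrt\mu\le\nu\Big(|x|+\frac1{4b}\Big).\tag{13}$$

Thus $|x|\ge1/(4b)$. The coordinates outside $B$ carry at least half of $|x|^2$, so $\sum_{k\notin B}x_k\xi_k$ has density at most $8bK$. Since $\int w=2$, we obtain $\mathbb E[w(S)\mid(\xi_k)_{k\in B}]\le16bK$. As $\kappa>1$, the claim follows.

*Step 2: $\kappa\le5/4$.* We use an entropy argument familiar from conditional limit theorems [24]. The marginal of $Q$ on $B$ has relative entropy at most $\log D$. Relative entropy with respect to a product measure is superadditive, and $B$ contains $\lfloor M/4\rfloor$ disjoint pairs. Hence some pair $\{k,l\}$ has relative entropy at most $\log D/\lfloor M/4\rfloor$.

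Let $g$ be the density of the marginal on this pair. If $C(b)$ in (8) is large, Pinsker's inequality gives $\mathbb E(1-g)_+\le1/(25b)$. The vector $u$ of (12) satisfies $\mathbb E(u\cdot\boldsymbol\xi)^4\le b$, because $b\ge3$. By Cauchy–Schwarz,

$$\mathbb E_Q(u\cdot\boldsymbol\xi)^2\ge1-\mathbb E\big[(u\cdot\boldsymbol\xi)^2(1-g)_+\big]\ge1-\sqrt{b\,\mathbb E(1-g)_+}\ge\frac45 .$$

Therefore $\Delta\le\kappa\le5/4$. If $\mu\ge\mu_{1/4}$, Lemma 2(c) ends the proof.

*Step 3: bounded $\mu$.* Suppose $\mu<\mu_{1/4}$. Since $\nu/\mu=\kappa/\Delta\le5/4$, the derivatives $w'$ and $w''$ are bounded by absolute constants. Since $\kappa>1$, Lemma 3(b) gives $x_M\ne0$. With $S'=S-x_M\xi_M$, we have

$$\kappa=\mathbb Ew(S'+x_M\xi_M),\qquad1=\mathbb Ew(S'+x_M\xi^*).$$

Expand both expressions around $S'$. As $w'(0)=0$, we have $|\mathbb Ew'(S')|\le C|x|$, and so

$$|\kappa-1|\le Cb\,\big(|x_M|\,|x|+x_M^2\big)\le\frac{2Cb\,q}{\sqrt M}.\tag{14}$$

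Now let $\tau\le\Delta\le5/4$ and $Y'=Y+\sqrt\tau z'$. By (3),

$$\mathbb E[\operatorname{sech}^2X_\tau\tanh^2X_\tau]=e^{-\tau/2}\,\mathbb E[\operatorname{sech}Y\operatorname{sech}Y'\tanh^2Y'].$$

On the event $\{|S|\le2,\ |z|\le1,\ |z'|\le1\}$, the last integrand is at least $c\,Y'^2$. Given $S$ and $z'$, the symmetry of $z$ yields $\mathbb E_z[Y'^2;|z|\le1]\ge\mu q\,\mathbb E[z^2;|z|\le1]$. Also $\mathbb P(|S|\le2)\ge3/4$, because $|x|\le1$. The displayed expectation is therefore at least $cq$, with $c>0$ absolute.

Lemma 2(b) and (14) now give

$$\alpha(\tau)\le\kappa-cq\le1+q\Big(\frac{2Cb}{\sqrt M}-c\Big)\le1,$$

provided $C(b)$ is large. We conclude by Lemma 2(a). $\square$

### 4.3. Sparse Priors

In this subsection, $P_\xi$ is as in Theorem 4. All constants, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $P_\xi$. In particular, they do not depend on $\mu$, $\nu$, $M$ or $x$.

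The proof of Theorem 4 rests on the following identity. Sites where all retrieved patterns vanish contribute $\theta^nw(0)$ to the susceptibility, and all other sites together contribute almost exactly $1$.

**Proposition 1** (Sum rule for the susceptibility). *Let $\mu>1$, and let $x$ satisfy (11) and have $n\ge n_0(P_\xi)$ nonzero coordinates. Then*

$$\kappa=1+\theta^nw(0)+O\big(n^{-1/3}\log n\big).\tag{15}$$

Order the nonzero coordinates as $|x_1|\ge\dots\ge|x_n|>0$, and let $\zeta_1,\dots,\zeta_n$ be i.i.d. with density $f$. For $A\subseteq\{1,\dots,n\}$, put

$$S_A=\sum_{k\in A}x_k\zeta_k,\qquad|x_A|^2=\sum_{k\in A}x_k^2,\qquad W_A(t)=\mathbb Ew(S_A+t).$$

Let $\Lambda(r)=T(r)/r$, with $\Lambda(0)=w(0)$. This function is nonincreasing, and $\Lambda(sr)\ge\Lambda(r)/s$ for $s\ge1$.

**Lemma 4.**

*(a) $W_A(0)\asymp\sup_tW_A(t)\asymp\Lambda(|x_A|)$.*

*(b) If $k\notin A$, then $\mathbb EW_A(x_k\xi^*)\asymp W_{A\cup\{k\}}(0)$.*

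*(c) If $A$ has at least $L\ge2$ elements smaller than $k$, then for all $t$,*

$$|W_A(x_kt)-W_A(0)|\le C(1+|t|)L^{-1/2}\,W_A(0).$$

**Proof.** Write $f=\delta f_0+(1-\delta)f_1$, where $0<\delta<1$, $f_0$ is uniform on some interval $[-r_0,r_0]$, and $f_1$ is a centered density with finite fourth moment. Generate each $\zeta_k$ by first choosing one of the two components. Call $k$ *uniform* if $f_0$ is chosen.

We claim that, for every unit vector $u$, the density of $\sum_ku_k\zeta_k$ is at most $C$ everywhere and at least $c$ on $[-c,c]$. The upper estimate is the density bound.

For the lower estimate, let $U$ be the set of uniform indices. Given $U$ with $|u_U|^2\ge\delta/2$, the sum over $U$ has an even unimodal density $\psi\le C$ and variance at most $r_0^2$. Chebyshev's inequality gives $3/4\le4\epsilon C+4r_0\psi(2\epsilon)$. So we can fix $\epsilon>0$ such that $\psi\ge\epsilon$ on $[-2\epsilon,2\epsilon]$.

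For $\eta>0$, let $E$ be the event that all indices with $|u_k|>\eta$ are uniform and that $|u_U|^2\ge\delta/2$. There are at most $\eta^{-2}$ such indices. Given that they are uniform, $|u_U|^2\in[0,1]$ has mean at least $\delta$. Hence $\mathbb P(E)\ge\delta^{1/\eta^2}\delta/2$.

Given $U$, on $E$, the sum $V$ over the other indices is centered, has bounded variance, and has coefficients of modulus at most $\eta$. If its standard deviation is at most $\epsilon/2$, then $\mathbb P(|V|\le\epsilon)\ge3/4$. Otherwise, the Berry–Esseen theorem gives $\mathbb P(|V|\le\epsilon)\ge c\epsilon-C\eta/\epsilon$. Choosing $\eta$ small proves the claim.

Since $w$ is even and unimodal, a variable $V$ with density at most $C/r$ satisfies $\sup_t\mathbb Ew(V+t)\le C'\Lambda(r)$. If its density is at least $c/r$ on $[-cr,cr]$, then $\mathbb Ew(V)\ge c'\Lambda(r)$. With the claim, this proves (a), the case $A=\emptyset$ being trivial.

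For (b), let $r=|x_{A\cup\{k\}}|$. One of the summands $S_A$ and $x_k\xi^*$ has scale at least $r/\sqrt2$. Its density is at most $C/r$, and at least $c/r$ on $[-cr,cr]$. The other summand lies in $[-cr/2,cr/2]$ with probability bounded below. The sum therefore obeys density bounds of the same kind, and $\mathbb EW_A(x_k\xi^*)\asymp\Lambda(r)$. Now apply (a).

For (c), take $L$ elements of $A$ smaller than $k$. Let $A''$ consist of the last $\lfloor L/2\rfloor$ of them, and let $A'=A\setminus A''$. Then $|x_{A'}|^2\ge|x_A|^2/2$, so (a) gives $0\le W_{A'}\le CW_A(0)$. Since $W_A(s)=\mathbb EW_{A'}(S_{A''}+s)$, it suffices to bound the total variation distance between $S_{A''}$ and $S_{A''}+x_kt$.

Condition on the set of uniform indices in $A''$, and let $J$ be their number. If $J\ge1$, the corresponding sum has a unimodal density bounded by $C/(|x_k|\sqrt J)$. A shift by $s$ moves a unimodal law by at most $|s|$ times its maximal density, in total variation. The distance is therefore at most

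$$\mathbb E\min\Big(1,\frac{C|t|}{\sqrt J}\Big)\le C'(1+|t|)\Big(\mathbb E\frac1{1+J}\Big)^{1/2}\le\frac{C''(1+|t|)}{\sqrt L},$$

because $J$ is binomial with parameters $\lfloor L/2\rfloor$ and $\delta$. $\square$

**Proof of Proposition 1.** Let $\mathcal A=\{k\le n:\xi_k\ne0\}$ and $\omega(A)=\mathbb P(\mathcal A=A)\,W_A(0)$. Then

$$\kappa=\theta^nw(0)+Z,\qquad Z=\sum_{A\ne\emptyset}\omega(A).$$

Set $L=\lceil n^{2/3}\rceil$. Call $A$ *$k$-rich* if it has at least $L$ elements smaller than $k$, and *$k$-poor* otherwise. Define

$$R_k=\sum_{A\ k\text{-rich}}\omega(A),\qquad d_k=\sum_{A\ni k,\ A\ k\text{-poor}}\omega(A).$$

Conditioning on $\mathcal A\setminus\{k\}$, we write (11) and $R_k$ as

$$1=\sum_{A\not\ni k}\mathbb P(\mathcal A\setminus\{k\}=A)\,\mathbb EW_A(x_k\xi^*),\qquad R_k=\sum_{A\not\ni k,\ A\ k\text{-rich}}\mathbb P(\mathcal A\setminus\{k\}=A)\,\mathbb EW_A(x_k\xi).$$

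For $k$-rich $A$, Lemma 4(c) shows that both expectations equal $(1+O(L^{-1/2}))W_A(0)$. The rich part of the first sum is at most $1$, so it equals $R_k+O(L^{-1/2})$. Its poor part $D_k$ is comparable to $d_k$, by Lemma 4(b) and the identity $\mathbb P(\mathcal A=A\cup\{k\})=(1-\theta)\,\mathbb P(\mathcal A\setminus\{k\}=A)$. Thus, for every $k\le n$,

$$R_k+D_k=1+O(L^{-1/2}),\qquad D_k\asymp d_k .\tag{16}$$

A set $A$ contributes to $d_k$ only if $k$ is one of its first $L$ elements. Hence $\sum_kd_k\le LZ$, and some $k_0\le n/2$ has $d_{k_0}\le3LZ/n$. Put $\beta=L^{-1/2}+LZ/n$. Since $R_k$ is nondecreasing in $k$, (16) gives

$$Z\ge R_{k_0}\ge1-C\beta,\qquad d_k\le C\beta\quad\text{for all }k\ge k_0 .\tag{17}$$

For the upper bound on $Z$, let $m=\lceil\log n/\log(1/\theta)\rceil$, which is at most $n/2$ for large $n$. Every nonempty set belongs to at least one of three classes.

- *Sets that are $n$-rich.* By (16), their total weight is $R_n\le1+C\beta$.
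- *Sets that are $n$-poor and contain some $k>n-m$.* Such a set is $k$-poor, so it is counted in $d_k$. By (17), their total weight is at most $Cm\beta$.
- *Nonempty subsets $A$ of $\{1,\dots,n-m\}$.* For $B\subseteq\{n-m+1,\dots,n\}$, the ordering gives $|x_{A\cup B}|\le\sqrt{m+1}\,|x_A|$. By Lemma 4(a),
$$\omega(A)=\theta^m\sum_B\mathbb P(\mathcal A=A\cup B)\,W_A(0)\le C\theta^m\sqrt m\,\sum_B\omega(A\cup B).$$
Their total weight is therefore at most $C\sqrt m\,Z/n$.

Since $\beta\le Cn^{-1/3}(1+Z)$, these bounds and (17) give $|Z-1|\le Cn^{-1/3}(\log n)(1+Z)$. As $Z$ is finite, (15) follows for large $n$. $\square$

**Proof of Theorem 4.** Put $\gamma=\frac32-\frac1a\ge\frac12$, so that $\theta^M\sqrt{2\mu_c/\pi}=\gamma$. By Lemma 1, $q\to1$ as $\mu\to\infty$, uniformly in $x$ and $M$. With the same uniformity,

$$\frac{w(0)}a=\mu\,\mathbb E\operatorname{sech}^2(\sqrt{\mu q}\,z)=\sqrt{\frac{2\mu}\pi}\,(1+o_\mu(1)).$$

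Since $\Delta=\kappa/a$, Proposition 1 becomes

$$\Delta=\frac1a+\gamma\,\theta^{n-M}\sqrt{\frac\mu{\mu_c}}\,(1+o_\mu(1))+O(n^{-1/3}\log n).\tag{18}$$

*Below the threshold.* Fix a large $\bar\mu\ge\mu_{\varepsilon/6}$, independent of $M$. For large $M$, Theorem 3 covers all $\mu\le\bar\mu$. Let $\bar\mu\le\mu\le(1-\varepsilon)\mu_c$, and let $x$ maximize $\varphi_{RS}$.

If a coordinate of $x$ vanishes, then $\Delta\le\kappa\le1$ by Lemma 3(b). Otherwise $n=M$. Since $\gamma\sqrt{1-\varepsilon}\le\gamma-\varepsilon/4$, formula (18) gives $\Delta\le\frac32-\frac\varepsilon6$ when $\bar\mu$ and $M$ are large. In both cases the model is RS, by Lemmas 2 and 3(c).

*Above the threshold.* Let $M$ be large and $\mu\ge(1+\varepsilon)\mu_c$. Suppose that some maximizer $x$ of $\varphi$ has a Dirac Parisi measure. Then (11) holds by Lemma 3(a), and $\Delta<\frac32+\frac\varepsilon6$ by Lemma 2(c). If $x$ has $n$ nonzero coordinates, then

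$$2>\Delta\ge\theta^n\,\frac{w(0)}a\ge\frac{\theta^{n-M}}4 .$$

So $M-n$ is bounded, and (18) applies. Since $\gamma\sqrt{1+\varepsilon}\ge\gamma+\varepsilon/5$, it gives $\Delta\ge\frac32+\frac\varepsilon6$ for large $M$. This is a contradiction. $\square$

### 4.4. Optimality

**Proposition 2.**

*(a) If $0<\nu<1<\mu$, the model is RSB for every $M$.*

*(b) There is an absolute constant $C_0$ such that the model is RSB whenever*

$$\sqrt\mu\;\mathbb P\Big(|\xi|\le\frac{\sqrt\mu}{\nu\sqrt M}\Big)^M\ge C_0 .\tag{19}$$

*(c) Let $M=1$ and $\nu=\mu$, and let $P_\xi$ have a bounded density $f$ that is continuous at $0$. For all large $\mu$, the model is RSB if $f(0)>\frac34\mathbb E|\xi|$, and RS if $f(0)<\frac34\mathbb E|\xi|$.*

Part (a) is the usual zero-field spin glass phase, found in [6] for Gaussian signals.

**Proof.** (a) Test (1) with the zero-field Parisi measure. Since $\Phi_\chi(0,\cdot)$ is even and $\partial_y^2\Phi_\chi\le1$, we get $\varphi(x)\le\varphi(0)-\nu(1-\nu)|x|^2/2$. So $0$ is the only maximizer. There, the Gaussian Poincaré inequality, which is strict for $\tanh$, gives $q=\mathbb E\tanh^2(\sqrt{\mu q}\,z)<q\,\alpha(0)$. Apply Lemma 2(a).

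(b) For large $C_0$, (19) forces $\mu\ge\max(6,\mu_{1/2})$. Suppose that a maximizer $x$ of $\varphi$ has a Dirac Parisi measure. Then $|x|\le1$ by Lemma 3(a). On the event $E$ that $|\xi_k|\le\sqrt\mu/(\nu\sqrt M)$ for all $k$, we have $|\nu S|\le\sqrt\mu$. Since $q>1/2$, the density of $Y$ on $[-1,1]$ is at least $c\,\mathbb P(E)/\sqrt\mu$. Hence $\Delta\ge c'C_0\ge2$, which contradicts Lemma 2(c).

(c) The function $w/2$ is the density of $V=(\ell+\sqrt{\mu q}\,z)/\mu$, where $\ell$ is independent of $z$ and has density $\frac12\operatorname{sech}^2$. Thus $V\to0$ in probability as $\mu\to\infty$. If $x=x(\mu)$ satisfies (11) and stays away from $0$, then

$$\Delta=\frac{\mathbb Ew(x\xi)}{\mathbb Ew(x\xi^*)}=\frac{\mathbb Ef(V/x)}{\mathbb Ef^*(V/x)}\longrightarrow\frac{2f(0)}{\mathbb E|\xi|}.\tag{20}$$

Maximizers of $\varphi_{RS}$ stay away from $0$ by (13). The RS statement then follows from (20) and Lemmas 2(c) and 3(c).

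Now let $f(0)>\frac34\mathbb E|\xi|$. Suppose that, along a sequence $\mu\to\infty$, some maximizer $x$ of $\varphi$ has a Dirac Parisi measure. Then $\limsup\Delta\le3/2$ by Lemma 2(c). If $|x|\le f(0)$ along a subsequence, then $\Delta\ge\mathbb Ew(f(0)\xi)\to2$, which is impossible. So (20) applies, and its limit exceeds $3/2$. This is again a contradiction. $\square$

**Corollary 1.**

- *There is a universal $M_0$ such that, for every log-concave prior, the model is RS for all $\nu\ge\mu>0$ and $M\ge M_0$. For the Laplace prior with $M=1$ and $\nu=\mu$, it is RSB for all large $\mu$.*
- *If $\mathbb P(\xi=0)=\theta>0$ and $\nu\ge\mu$, the model is RS for $\mu\le e^{M/C(b)}-2$ and RSB for $\mu\ge C_0^2\theta^{-2M}$.*
- *If $a<1$, no rank gives RS at all $\mu$.*
- *If $K_0\ge\max(1,C_0\sqrt M\,2^M)$, some prior with $K\le K_0$ and $\mathbb E\xi^4\le4$ is RSB at $\nu=\mu=K_0^2/M$.*

**Proof.** Centered log-concave laws of variance one have universally bounded densities and fourth moments, so Theorem 3 applies. The Laplace law has $f(0)=\mathbb E|\xi|=1/\sqrt2$, so Proposition 2(c) applies. The second item combines (8) and (19). The third is Proposition 2(a) with $1<\mu<1/a$. For the last, apply (19) to the equal mixture of the uniform laws on $[-1/K_0,1/K_0]$ and $[-r,r]$, where $r^2=6-K_0^{-2}$. $\square$

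The second and fourth items show that the logarithm in (8) is of the right order in both $\mu$ and $K$.

## 5. Conclusions and Perspectives

A wrong prior with the correct mean and variance can break replica symmetry, as anticipated in [7]. A wrong rank works against this. Each hidden pattern is a direction in which the equilibrium must be stable, and with many such directions the susceptibility stays below the value at which the glassy instability appears. For sparse signals, the excess susceptibility comes from the fraction $\theta^M$ of sites that carry no signal at all. These sites determine the threshold (10).

Several questions remain open. Our constants are not explicit, and it would be interesting to know the least $M_0$ that works for all log-concave priors. Lemma 4 uses the positivity of the slab near the origin. For discrete sparse priors, such as the sparse Rademacher law, we have only shown that the onset lies between two exponentials in $M$, and the hierarchical states of [21] suggest that the constant in (10) may change. Finally, we have not described the Parisi measure beyond the threshold, nor shown that the transition is unique inside the window $(1\pm\varepsilon)\mu_c(M)$.
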